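\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\pfof}[1]{\noindent{\bf Proof of #1}: }
\newcommand{\eop}{\hfill$\Box$\medskip}
\title{Doubly exponential waiting times for ensemble stability\\ in spatial three-player games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract}: Mi\c{e}kisz showed that a large population playing a three-player game on the triangular lattice can select one of two equilibria of equal potential. We show that this selection is extremely slow. For the supermodular games in his family, it takes a time at least doubly exponential in the inverse noise, whatever the number of players. We find the exact low-noise asymptotics of the logarithm of this time on all tori large enough for selection to occur. In large populations, a doubly exponential lower bound also holds, from a slightly perturbed equilibrium, in every three-player potential game in which two strategies of a potential-maximizing triple determine the third.

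\section{Introduction}

When agents on a lattice revise their strategies by noisy best response, their long-run behavior can often be computed with the tools of statistical physics \cite{blume,young}. Such a prediction is useful only if the long run arrives. In two-player coordination games with a risk-dominant strategy it does. On a circle or a lattice, the time which that strategy needs to spread does not grow with the number of players \cite{ellison,young}, and on a given graph it is only exponential in the inverse noise $\beta$ \cite{ms}.

Mi\c{e}kisz \cite{miekisz} studied three-player games on the triangular lattice in which two configurations, all $A$ and all $B$, have the same potential. Both are then {\bf stochastically stable} in the sense of \cite{fy}. Using the theory of Bricmont and Slawny \cite{bs}, he showed that only the one which tolerates isolated mistakes better, say $A$, is {\bf low-noise ensemble stable}: at a small fixed noise, almost everybody in a large population plays $A$ in the stationary state. A large population thus breaks a tie which stochastic stability leaves unresolved.

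We ask whether this can be improved to selection within a reasonable time, as it can for risk dominance. It cannot. Let $a<c$ be the payoffs of coordinating on $A$ and on $B$. Assume that the game is supermodular, which here means $c\le 2a$, and let everybody start with $B$. On the infinite lattice, $A$ takes over at the time
\[
\exp\big\{(1+o(1))\,(a+c)^2\beta^2e^{6a\beta}\big\},\qquad \beta\to\infty .
\]
We obtain the corresponding formula for every torus with many more than $e^{6a\beta}$ players. As the population grows, the logarithm of the waiting time first rises to three times the above value and then falls back to it. No population size gives selection in less than doubly exponential time. For $c>2a$, and for a general class of potential games with any number of strategies, we prove lower bounds only, with the initial state a small random perturbation of an equilibrium.

The closest earlier results concern the Ising model in a magnetic field. The lifetime of its metastable phase was found for a fixed field and vanishing temperature in \cite{ds,cm}, and for a fixed temperature and vanishing field by Schonmann and Shlosman \cite{ss}; see \cite{gmv} for finer results in a finite box. The picture of nucleation followed by growth, and the factor $1/3$ which it produces, come from \cite{ds,ss}. Transitions between symmetric ground states on growing tori are studied in \cite{ks}. In our setting there is neither a field nor a symmetry. The only force which drives the transition is the entropy of mistakes, and it vanishes together with the noise. We know of no earlier computation of the waiting time in this situation, or of its dependence on the size of the torus.

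Our lower bound uses restricted ensembles as in \cite{cco,sch,ss}. The upper bound follows \cite{ss} in growing a droplet through thin layers, which we control with the censoring inequality of Peres and Winkler \cite{pw}, in the spirit of \cite{mt}. The equilibrium estimates are proved directly, and the spread of $A$ over long distances is reduced to a biased random walk.

Section 2 describes the model and Section 3 states the results. Lower bounds are proved in Section 4 and the upper bound in Section 5. Section 6 is a summary.

\section{Three-player games on the triangular lattice}

We represent the triangular lattice as $\mathbb Z^2$, with two sites adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. The graph distance is given by the norm $\|(i,j)\|=\max(|i|,|j|,|i-j|)$. A {\bf line} is a level set of $i$, of $j$, or of $i-j$. Players occupy the torus $\Lambda=(\mathbb Z/L\mathbb Z)^2$, where $L\ge6$.

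For a set of sites $W$, let $\partial W$ be the set of edges with exactly one end in $W$. Every site is the center of a hexagonal cell of the dual lattice. Drawn in that lattice, $\partial W$ is a union of disjoint cycles, whose vertices are the elementary triangles meeting both $W$ and its complement. At most $6\cdot2^\ell$ cycles of length $\ell$ contain a side of a given cell. The ball $\ball(y,n)$ with center $y$ and radius $n$ is a hexagon with $3n^2+3n+1$ sites and $12n+6$ boundary edges.

A symmetric three-player game with a finite strategy set $\mathcal S$ is played on every elementary triangle. We assume that it has a potential, that is, a symmetric function $\rho:\mathcal S^3\to\mathbb R$ whose increments in one argument are the payoff increments of the corresponding player. The energy of a configuration $X\in\mathcal S^\Lambda$ and the Gibbs state are
\[
H(X)=\sum_{\text{triangles }\{x,y,z\}}\big(\max\rho-\rho(X_x,X_y,X_z)\big),\qquad
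\mu(X)=e^{-\beta H(X)}/Z .
\]
Every player revises at the rings of an independent Poisson clock of rate one. He follows the {\bf log-linear rule}: he chooses a strategy with probability proportional to $e^{\beta\cdot\text{(total payoff)}}$. Equivalently, he samples it from $\mu$ conditioned on the strategies of the others. This is the chain of \cite{miekisz}, with $L^2$ steps per unit of time on average. It is reversible with respect to $\mu$.

Our main example is the game of Theorem 3 in \cite{miekisz}. Against the pairs $AA$, $AB$, $BB$, strategy $A$ earns $a,0,0$ and strategy $B$ earns $0,b,c$, where
\begin{equation}\label{game}
0<a<c,\qquad b=a-c .
\end{equation}
The triangles $AAA$, $AAB$, $ABB$, $BBB$ have energies $0,a,c,0$. (The case $a>c$ is obtained by exchanging the names of the strategies.) The homogeneous configurations $X^A$ and $X^B$ both have zero energy. The advantage of $A$ over $B$ against the three pairs is $a$, $c-a$, $-c$. Hence the game is {\bf supermodular} exactly when $c\le2a$. We put
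\[
J=\frac{a+c}2,\qquad \kappa=3(c-a),\qquad \delta=e^{-6a\beta},\qquad r=\frac{2J\beta}{\delta}=(a+c)\beta e^{6a\beta}.
\]

In the game (\ref{game}) we identify a configuration with its set of $A$ players. Let $t_k$ be the number of triangles with $k$ vertices in $X$, so that $t_1+t_2=|\partial X|$. The set $X$ contains $(t_1+2t_2+3t_3)/6$ sites, $(t_2+3t_3)/2$ edges and $t_3$ triangles. Therefore the union of its cells has Euler characteristic $\chi(X)=(t_1-t_2)/6$, and
\begin{equation}\label{euler}
H(X)=ct_1+at_2=J|\partial X|+\kappa\chi(X).
\end{equation}
Energies of this form are studied in \cite{es}. Note that $\chi(X)$ is at most the number of components of $X$, and at least minus the number of cycles in $\partial X$.

A {\bf contour} is a cycle of $\partial X$ together with the information on which side $A$ is played. Its energy is the total energy of its triangles, and its weight is $e^{-\beta\cdot\text{energy}}$. The contour around an isolated $B$ player is called a {\bf vacancy} and has weight $\delta$. The contour around an isolated $A$ player has weight $e^{-6c\beta}$. Any other contour has length $\ell\ge7$ and weight at most $e^{-a\beta\ell}$. Hence, as $\beta\to\infty$,
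\begin{equation}\label{rare}
\text{the contours along a given cell, other than vacancies, have total weight }o(\delta).
\end{equation}

We will need a refinement of the isoperimetric inequality of \cite{hh}. Let $D\subset\mathbb Z^2$ be finite and connected. Its {\bf widths} $n_1,n_2,n_3$ are the numbers of lines of the three families which meet $D$, and its {\bf size} is $\sigma(D)=n_1+n_2+n_3$.

\begin{lem}\label{iso}
We have $|\partial D|\ge2\sigma(D)$ and, for any numbering of the widths,
\[
|D|\le n_1n_2-\tfrac14(n_1+n_2-n_3)^2+\tfrac14\le\tfrac1{12}\sigma(D)^2+\tfrac14 .
\]
\end{lem}

\pf Every line which meets $D$ contains two edges of $\partial D$. The middle expression equals $(\sigma^2-2\sum n_k^2+1)/4$, so it is symmetric and at most $\sigma^2/12+1/4$. The smallest rectangle containing $D$ has $n_1n_2$ sites and meets $n_1+n_2-1$ diagonal lines. The set $D$ misses $m_1$ of them at one corner and $m_2$ at the opposite corner, where $m_1+m_2=n_1+n_2-n_3-1$. Since $D$ touches all four sides, the missed parts are full triangles with $m_k(m_k+1)/2$ sites. By convexity they contain together at least $((m_1+m_2+1)^2-1)/4$ sites. \eop

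Below, all limits are taken as $\beta\to\infty$ with the payoffs fixed, and $L$ may depend on $\beta$. The letter $C$ denotes constants which depend at most on the game.

\section{Waiting times for ensemble stability}

Consider the game (\ref{game}) started from $X^B$. Let $u(t)$ be the probability that the player at the origin uses $A$ at time $t$. It is also the expected fraction of $A$ players. For $0\le x\le 2r$ define
\begin{equation}\label{g}
g_r(x)=\min_{h\ge0}\big[2r(x+h)-2xh+h^2\big]=2rx-(x-r)_+^2,
\end{equation}
and put $g_r(x)=3r^2$ for $x\ge2r$. This function is nondecreasing in $x$ and in $r$, and homogeneous of degree two. It lies between $2r\min(x,r)$ and $3r\min(x,r)$. Let
\[
\Gamma=3\delta r^2=3(a+c)^2\beta^2e^{6a\beta},\qquad G=\delta g_r(L),\qquad
\Theta=\begin{cases}G,& L\le2r,\\ \max(\Gamma-2\log L,\ \Gamma/3),& L>2r.\end{cases}
\]

\begin{theo}\label{main}
Let $c\le2a$ in the game (\ref{game}), and let $\delta L^2\to\infty$. Then for every $\epsilon\in(0,1)$,
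\[
\sup_{t\le e^{(1-\epsilon)\Theta}}u(t)\to0\qquad\text{and}\qquad\inf_{t\ge e^{(1+\epsilon)\Theta}}u(t)\to1 .
\]
The first statement requires only that $L\to\infty$.
\end{theo}

There is no upper restriction on $L$. At fixed $\beta$ and $t$, the process on the infinite lattice is the limit of the processes on tori. So the theorem holds there as well, with $\Theta=\Gamma/3$.

Small populations leave $X^B$ sooner, but they do not select $A$. This gives a bound valid for any number of players.

\begin{theo}\label{any}
Let $c\le2a$ in the game (\ref{game}), and let $\epsilon>0$. If $\beta$ is large enough, then for every $L\ge6$ the inequality $u(t)\ge9/10$ implies
\[
\log t\ge(2-\epsilon)(a+c)\beta e^{3a\beta}.
\]
\end{theo}

The exponent $3a$ cannot be increased, as one sees from Theorem \ref{main} by letting $\delta L^2$ grow slowly.

Here is the reason behind these formulas; the proofs do not depend on this paragraph. Vacancies give a region $W$ of $A$ players an extra weight of about $e^{\delta|W|}$, so its effective cost is
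\begin{equation}\label{F}
F(W)=\beta J|\partial W|-\delta|W|=\delta\big(\tfrac r2|\partial W|-|W|\big).
\end{equation}
For a ball of radius $n$ this is about $\delta(6rn-3n^2)$, with maximum $\Gamma$ at $n=r$. If $L<2r$, it is cheaper to stretch an elongated hexagon until it wraps around the torus, and this costs $G$. On a large torus a critical hexagon can appear in any of $L^2$ places, which accounts for the term $-2\log L$. However, only places within a distance of order $t$ can influence the origin by time $t$. This leads to the equation $t^3=e^{\Gamma}$.

The lower bound needs neither supermodularity nor two strategies.

\begin{defi}
A potential game with at least two strategies is {\bf rigid} if for all $x,y\in\mathcal S$ there is at most one $z\in\mathcal S$ with $\rho(x,y,z)=\max\rho$. Its {\bf gap} $\Delta$ is the difference between the two largest values of $\rho$.
\end{defi}

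All games in Theorems 3 and 4 of \cite{miekisz} are rigid. If $3$ divides $L$, a maximizing triple can be placed on the three sublattices. The stochastically stable configurations are then exactly those with zero energy.

\begin{theo}\label{general}
In each of the following two cases there are initial distributions for which
\[
\sup_{0\le t\le T}\ \max_{x\in\Lambda}\ \mathbb P\big(X_x(t)\ne X^*_x\big)\to0 .
\]
(i) The game is (\ref{game}) with any $c>a$, $X^*=X^B$, $L\to\infty$, and $T=e^{(1-\epsilon)\Theta}$ with fixed $\epsilon\in(0,1)$.

\noindent (ii) The game is rigid, $L\ge6$ is a multiple of $3$, $X^*$ is any stochastically stable configuration, and
\[
T=\exp\big\{\tfrac15\Delta\beta\min(L,e^{\Delta\beta/2})\big\}.
\]
\end{theo}

Thus in a large population playing a rigid game, an ensemble around any stochastically stable configuration survives for a doubly exponential time, whether or not that configuration is ensemble stable.

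\section{Lower bounds}

Fix a potential game, a configuration $X^*$ with $H(X^*)=0$, and numbers $\tau\ge1$ and $\theta\in(0,1]$. Put $r'=2\tau/\theta$. We extend configurations periodically to $\mathbb Z^2$. A {\bf cluster} of $X$ is a component of $\{x\in\mathbb Z^2:X_x\ne X_x^*\}$. Let $\mathcal R$ be the set of configurations all of whose clusters are finite and of size at most $6r'$, and let $\nu=\mu(\,\cdot\,|\mathcal R)$.

For $X\in\mathcal R$, fill the holes of every cluster, which does not change its size. The maximal sets so obtained, and their projections to $\Lambda$, are the {\bf droplets} of $X$. Distinct droplets in $\mathbb Z^2$, including periodic translates of one droplet, are at distance at least two, so no triangle meets two of them. The boundary of a droplet is a single cycle. The players just inside this cycle differ from $X^*$, and those just outside agree with $X^*$. Let $z(D)$ be the sum of $e^{-\beta H(X)}$ over all $X\in\mathcal R$ whose only droplet on the torus is $D$.

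\begin{prop}\label{low}
Suppose that $z(D)\le e^{-(\tau+1)|\partial D|+\theta|D|}$ for all $D$. Then for $T\ge1$, $t\le T$ and $x\in\Lambda$, the dynamics started from $\nu$ satisfies
\[
\mathbb P\big(X_x(t)\ne X^*_x\big)\le Ce^{-\tau}+e^{-T}+C\,T\min(L,T)^2\,e^{-\theta g_{r'}(L-1)} .
\]
\end{prop}

\pf Resetting some droplets to $X^*$ keeps a configuration in $\mathcal R$, and the energies of droplets add up. Hence the $\nu$-probability that distinct sets $D_1,\dots,D_k\subset\Lambda$ are all droplets is at most $\prod z(D_i)$.

By Lemma \ref{iso} and $\sigma(D)\le6r'$, we have $\theta|D|\le\tau\sigma(D)+1\le\tau|\partial D|/2+1$. At most $\ell2^\ell$ droplets with $|\partial D|=\ell$ contain $x$, so
\begin{equation}\label{typ}
\nu(X_x\ne X_x^*)\le\sum_{\ell\ge6}\ell2^\ell e^{1-\ell-\tau\ell/2}\le Ce^{-\tau}.
\end{equation}

Let $E_y$ be the set of $X\in\mathcal R$ which can leave $\mathcal R$ by a change at $y$. We claim that
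\begin{equation}\label{exit}
\nu(E_y)\le Ce^{-\theta g_{r'}(L-1)}.
\end{equation}
Put $f(D)=r'\sigma(D)-|D|$, so that $z(D)\le e^{-|\partial D|}e^{-\theta f(D)}$. Let $X\in E_y$, and regard $y$ as a site of $\mathbb Z^2$. A change inside a droplet leaves all clusters within the old droplets. So $y$ lies in no droplet. It is adjacent to some droplets $D_1,\dots,D_k$, where $k\le3$. There are two cases.

Suppose first that the $D_i$ are distinct on the torus. Then none of them is adjacent to another periodic translate of $y$, and the new cluster of $y$ is contained in $\{y\}\cup\bigcup D_i$. Its size exceeds $6r'$, so $\sum\sigma(D_i)>6r'-3$. The function $\phi(s)=r's-s^2/12$ is concave and increasing on $[0,6r']$ and vanishes at $0$. Lemma \ref{iso} gives
\[
\sum f(D_i)\ge\sum\phi(\sigma(D_i))-\tfrac34\ge\phi(6r'-3)-\tfrac34=3r'^2-\tfrac32 .
\]

Otherwise one droplet $D$ is adjacent both to $y$ and to $y+Lv$ for some $v\ne0$. At least two of the numbers $v_1,v_2,v_1-v_2$ are nonzero, so two widths of $D$, say $n_1$ and $n_2$, are at least $L-1$. Put $p=(n_1+n_2)/2$ and $h=n_3/2$. Lemma \ref{iso} gives
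\[
f(D)+\tfrac14\ge2r'(p+h)-2ph+h^2 .
\]
If $p\le2r'$, the right side is at least $g_{r'}(p)$ by (\ref{g}). If $p>2r'$, then $h<r'$ because $p+h\le3r'$. The right side then decreases when $p$ is replaced by $2r'$, so it is at least $g_{r'}(2r')$.

In both cases $X$ has at most three droplets adjacent to $y$, distinct on the torus, whose values of $f$ add up to at least $g_{r'}(L-1)-2$. The sum of $e^{-|\partial D|}$ over all droplets adjacent to $y$ is at most $6\sum_\ell(2/e)^\ell<\infty$. This proves (\ref{exit}).

Now run two processes with the same initial configuration, drawn from $\nu$, and with the same clocks and random choices. The first follows the log-linear rule. In the second, moves which would leave $\mathcal R$ are suppressed. By reversibility the second has law $\nu$ at all times. Let $m=\lceil20T\rceil$. The probability that a move within distance $m$ of $x$ is suppressed before time $T$ is at most $CT\min(L,T)^2\max_y\nu(E_y)$. If no such move is suppressed, the processes can differ at $x$ only if the clocks along some path of $m$ sites ending at $x$ ring in order before time $T$. This has probability at most $(6T)^m/m!\le e^{-T}$. Together with (\ref{typ}) and (\ref{exit}), this proves the proposition. \eop

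\pfof{Theorem \ref{general}} (i) The outer contour of a droplet $D$ has energy $J|\partial D|+\kappa$. By (\ref{rare}), the sum of the weights of all families of inner contours is at most $e^{\theta|D|}$ for some $\theta=(1+o(1))\delta$. So Proposition \ref{low} applies with $\tau=\beta J-1$. Then $r'=(1+o(1))r$ and $\theta g_{r'}(L-1)=(1+o(1))G$.

If $L\le2r$, then $\log L=o(G)$ and $TL^2\le e^{(1-\epsilon/2)G}$ for large $\beta$. If $L>2r$, then $G=\Gamma$, and the definition of $\Theta$ gives $\min(TL^2,T^3)\le e^{(1-\epsilon/3)\Gamma}$. In both cases the bound tends to zero.

(ii) Let $X$ have the single droplet $D$. The triangles with exactly one vertex in $D$ are the convex corners of the cycle $\partial D$, so there are more than $|\partial D|/2$ of them. Each differs from $X^*$ at exactly one vertex. Rigidity gives $H(X)\ge\Delta|\partial D|/2$, and so
\[
z(D)\le e^{-\beta\Delta|\partial D|/4}\sum e^{-\beta H(X)/2},
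\]
where we may sum over all assignments of strategies in $D$. In $H$, keep only the triangles $\{(i,j),(i-1,j),(i-1,j-1)\}$ with $(i,j)\in D$. Sum over the strategies one site at a time, in decreasing order of $i$. By rigidity, each summation gives a factor of at most $1+|\mathcal S|e^{-\beta\Delta/2}$.

So Proposition \ref{low} applies with $\tau=\beta\Delta/4-1$ and $\theta=|\mathcal S|e^{-\beta\Delta/2}$. For large $\beta$ we have $r'\ge e^{\Delta\beta/2}$ and
\[
\theta g_{r'}(L-1)\ge4\tau\min(L-1,r')\ge\tfrac34\Delta\beta\min(L,e^{\Delta\beta/2})=\tfrac{15}4\log T .
\]
The bound again tends to zero. \eop

If $c\le2a$, processes with different initial configurations can be coupled so that inclusion between their sets of $A$ players is preserved. Since $X^B$ is the smallest configuration, Theorem \ref{general}(i) implies the first statement of Theorem \ref{main}.
\medskip

\pfof{Theorem \ref{any}} By the same coupling, $u(t)\le\mu(X_0=A)\le1-\mu(X^B)=1-1/Z$. So $u(t)\ge9/10$ implies $Z\ge10$. By (\ref{rare}), $Z\le2e^{(1+o(1))\delta L^2}$ uniformly in $L$. Since $\log5>1$, we get $L\ge\delta^{-1/2}$ for large $\beta$. For such $L$,
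\[
\Theta\ge2\delta r\delta^{-1/2}=2(a+c)\beta e^{3a\beta}.
\]
A sequence of counterexamples with $\beta\to\infty$ would therefore contradict the first statement of Theorem \ref{main}. \eop

\section{The upper bound}

In this section the game is (\ref{game}), $c\le2a$ and $\delta L^2\to\infty$. For $V\subset\Lambda$ put
\[
Z(V)=\sum_{X\subset V}e^{-\beta H(X)},\qquad\pi_V=\mu(\,\cdot\,|X\subset V).
\]
Thus $\pi_\emptyset$ is concentrated on $X^B$ and $\pi_\Lambda=\mu$. By the monotone coupling, conditional Gibbs states increase stochastically with the boundary condition. In particular $\pi_V$ increases with $V$. We first estimate these measures, then create a supercritical region of $A$ players, and finally let it spread.

We begin by justifying (\ref{F}). Given an integer $K$, call a contour {\bf small} if it bounds a disc with at most $K^2$ sites. Let $\bar X$ be obtained from $X$ by erasing all small contours: the players inside each outermost small contour receive the strategy used just outside it. A connected set of more than $K^2$ players with a common strategy is not affected by this operation.

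\begin{lem}\label{stat}
(a) Uniformly in $V$, $Z(V)\ge\exp\{-\beta H(V)+(1-o(1))\delta(|V|-|\partial V|)\}$.

\noindent(b) For every $\alpha\in(0,1)$ there is $K$ such that the following holds for large $\beta$. Let $U\subset V$, and let each of $U$ and $\Lambda\setminus V$ be either empty or connected with more than $K^2$ sites. Then for every family $\mathcal W$ of sets between $U$ and $V$,
\[
\sum_{U\subset X\subset V,\ \bar X\in\mathcal W}e^{-\beta H(X)}\le2\exp\Big\{-(1-\alpha)\min_{\mathcal W}F-\delta|U|+2\alpha\delta|V|\Big\}.
\]
Moreover, $U\subset X\subset V$ implies $U\subset\bar X\subset V$.
\end{lem}

\pf (a) There are $n\ge|V|-|\partial V|$ sites of $V$ with all neighbors in $V$. Switching $k$ of them, pairwise nonadjacent, to $B$ multiplies $e^{-\beta H(V)}$ by $\delta^k$. The sum of these factors is $(1+\delta)^n$ times the probability that site percolation of density $\delta/(1+\delta)$ on these $n$ sites occupies no two neighbors. By Harris' inequality \cite{harris}, this probability is at least $(1-\delta^2)^{3n}$.

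(b) The last assertion follows from the remark before the lemma. Fix $W=\bar X$. Then $X$ is determined by its small contours, and $e^{-\beta H(X)}$ is $e^{-\beta H(W)}$ times the product of their weights. A vacancy lies either at a site of $W\setminus U$ or inside another small contour. Summing first over the vacancies and then using (\ref{rare}), we get
\[
\sum_{U\subset X\subset V,\ \bar X=W}e^{-\beta H(X)}\le e^{-\beta H(W)}(1+\delta)^{|W\setminus U|}\exp\{(1+\delta)^{K^2}o(\delta)|V|\}.
\]
Choose $K$ with $\kappa/K\le\alpha J/2$ and $\alpha JK/2>6a$. All contours of $W$ have length at least $K$, by Lemma \ref{iso} or because they wind around the torus. By (\ref{euler}), $H(W)\ge(1-\alpha/2)J|\partial W|$. Hence the right side above is at most
\[
e^{-\alpha\beta J|\partial W|/2}\exp\{-(1-\alpha)F(W)-\delta|U|+(\alpha+o(1))\delta|V|\}.
\]
Finally, the sum of the first factor over all such $W\subset V$ is at most
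\[
2\exp\Big\{6|V|\sum_{\ell\ge K}(2e^{-\alpha\beta J/2})^\ell\Big\}=2e^{o(\delta)|V|}.
\]
This proves (b). \eop

Apply the lemma with $U=\emptyset$, $V=\Lambda$ and $\mathcal W=\{W:|W|\le(1-3\alpha)L^2\}$. It gives $\mu(\bar X\in\mathcal W)\le2e^{-(\alpha-o(1))\delta L^2}\to0$. By translation invariance, $\mu(0\in\bar X)\ge1-3\alpha-o(1)$. The origin lies inside a small contour with probability $O(\delta)$. Indeed, erasing that contour and everything inside it lowers $H$ by at least $6a$, and a configuration has a bounded number of preimages under this map. Since $\alpha$ is arbitrary,
\begin{equation}\label{eq}
\mu(0\in X)\to1 .
\end{equation}

The next lemma shows that $B$ players outside a large hexagon have little influence deep inside it.

\begin{lem}\label{screen}
Fix $\eta\in(0,1/2)$ and let $w=\lceil\eta r\rceil$. Let $L>100r$, $3r\le n\le10r$, $V=\ball(0,n)$ and $U=\ball(0,n-w)$. Then
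\[
\pi_V(E)\ge(1-o(1))\,\pi_{V'}(E),
\]
uniformly in $n$, in $V'\supset V$, and in increasing events $E$ determined by the strategies in $U$.
\end{lem}

\pf Let $\mathcal W$ be the family of sets $W\subset V$ such that some path outside $W$ joins $U$ to $\Lambda\setminus V$. We claim that there is $\zeta>0$ such that, for large $\beta$,
\begin{equation}\label{excess}
\min_{\mathcal W}F\ge F(V)+\zeta\delta n^2 .
\end{equation}
If not, then along some sequence there are $W\in\mathcal W$ with $F(W)\le F(V)+o(\delta n^2)$. Since $|W|\le|V|$, this implies $|\partial W|\le12n+o(n)$. Since $n\ge3r$, we have $F(V)\le-\delta n^2$, and so $F(W)<0$.

The function $\psi(m)=2\sqrt{12m-3}/m$ decreases for $m\ge1$. By Lemma \ref{iso}, $|\partial D|\ge\psi(|D|)|D|$ for connected $D$, with equality for $D=V$. Let $m$ be the number of sites in the largest component of $W$. Then $0>F(W)\ge|W|(\beta J\psi(m)-\delta)$, and hence
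\[
F(W)\ge|V|(\beta J\psi(m)-\delta)=F(V)+\beta J|\partial V|\Big(\frac{\psi(m)}{\psi(|V|)}-1\Big).
\]
As $\beta J|\partial V|$ is of order $\delta n^2$, it follows that $m=(1-o(1))|V|$.

Let $D$ be the largest component with its holes filled. Every site of $V$ is within distance $o(n)$ of $D$. By the definition of $\mathcal W$, some site $y=(i,j)\in U$ is not in $D$. So the cycle $\partial D$ passes within distance $o(n)$ of $y$ and of each of the six corners of $V$. Two consecutive edges of a dual cycle add up to a vector of norm one. Hence $|\partial D|+o(n)$ is at least twice the length of some closed tour through these seven points.

Distinct corners are at distance at least $n$. Passing from one corner to another through $y$ takes at least $n+w$. This is clear for nonconsecutive corners, which are at distance $2n$. For consecutive ones we may assume by symmetry that they are $(n,0)$ and $(n,n)$. The length is then at least $(n-i+j)+(n-j)\ge n+w$. Thus $|\partial W|\ge|\partial D|\ge12n+2w-o(n)$. This contradiction proves (\ref{excess}).

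If $X\in\mathcal W$, then $\bar X\in\mathcal W$, because the path together with $\Lambda\setminus V$ is a large connected set of $B$ players. Lemma \ref{stat}(a) gives $Z(V)\ge e^{-F(V)-o(\delta n^2)}$. Now Lemma \ref{stat}(b), with $\alpha$ small compared with $\zeta$, gives $\pi_V(\mathcal W)\to0$.

Let $O$ be the component of $B$ players which contains $\Lambda\setminus V$. If $X\notin\mathcal W$, then $O$ is disjoint from $U$. Given $O$, all other players adjacent to $O$ use $A$, and the remaining ones are distributed according to the Gibbs state with the boundary condition $A$. This law on $\Lambda\setminus O$ dominates the marginal of $\pi_{V'}$. Hence $\pi_V(E)\ge(1-\pi_V(\mathcal W))\pi_{V'}(E)$. \eop

Put $R=\lceil3r\rceil$. Taking $V'=\Lambda$ and using (\ref{eq}), we get for $L>100r$
\begin{equation}\label{center}
\pi_{\ball(0,R)}(0\in X)\to1 .
\end{equation}

We turn to the dynamics. The following lemma is the standard cut-width estimate \cite{martinelli,bkmp}.

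\begin{lem}\label{thin}
Let $D\subset\Lambda$ be covered by $m$ lines and let $\beta\ge1$. Start from any configuration and let only the players in $D$ revise. After a time $|D|^2e^{C\beta m}$, the law of the configuration in $D$ is pointwise at least $1-e^{-\beta}$ times the conditional Gibbs state $\pi$ in $D$.
\end{lem}

\pf Order $D$ by the value of $i+j\bmod L$. Each value occurs at most twice on a line, and along an edge it changes cyclically by at most two. So at most $Cm$ triangles meet both an initial segment of $D$ and the rest of $D$.

Join two configurations $X,X'$ by the path which corrects the sites of $D$ in this order. Suppose that it uses a given transition from a configuration $Y$. Let $Y'$ agree with $X$ on the sites already corrected and with $X'$ on the others. Then $Y'$ determines the pair $(X,X')$, and $\pi(X)\pi(X')\le e^{C\beta m}\pi(Y)\pi(Y')$. Paths have length at most $|D|$, and rates are at least $e^{-C\beta}$. The canonical path inequality \cite{sinclair} therefore bounds the spectral gap $\gamma$ from below by $|D|^{-1}e^{-C\beta m}$. At time $t$, the density with respect to $\pi$ differs from one by at most $e^{-\gamma t}/\min\pi$, and $\min\pi\ge e^{-C\beta|D|}$. \eop

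We call this operation {\bf equilibrating} $D$. Put $\lambda=\min(L,r)$. Then $4J\beta\lambda\le G\le6J\beta\lambda$, and $\delta|V|=O(G)$ for sets $V$ of $O(\lambda^2)$ sites. Fix $\epsilon>0$ and put $s=e^{\epsilon G}$. Fix $\eta\in(0,1/2)$ so small that, with $w=\lceil\eta\lambda\rceil$, any set of $O(\lambda^2)$ sites covered by $12w$ lines is equilibrated in time $\sqrt s$ when $\beta$ is large. Any bounded number of such sets can then be equilibrated, one after another, in time $s$.

A {\bf schedule} prescribes in advance which players may revise at which times; all other rings are ignored. We use the censoring inequality (\cite{pw}, Theorem 1.1, the remark after it, and Lemma 2.1, with the order reversed). In our monotone system it says the following. {\em If the initial law has a decreasing density with respect to $\mu$, then so has the law obtained under any schedule, and the latter is stochastically smaller than the law of the uncensored process at the same time.} Every $\pi_V$ has a decreasing density.

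\begin{defi}
For $V\subset V'$ we write $V\Rightarrow_qV'$ if some schedule of duration $s$, in which only players in $V'$ revise, takes $\pi_V$ to a law $\nu'$ with $\nu'\ge q\,\pi_{V'}$ pointwise.
\end{defi}

Since $\nu'/\pi_{V'}$ is decreasing, it suffices to check this inequality at the single configuration $X=V'$. The next two propositions describe nucleation and growth.

\begin{prop}\label{nucl}
Let $V=\Lambda$ if $L\le100r$, and let $V$ be a ball of radius $R$ if $L>100r$. Then $\emptyset\Rightarrow_qV$ with $q=e^{-(1+o(1))G}$.
\end{prop}

\pf If $L\le100r$, put $h=\lfloor\min((L-r)_+,L/2-2)\rfloor$ and $n_*=L$. Otherwise put $h=R$ and $n_*=2R+1$. For $0\le n\le n_*$ let
\[
Q_n=\{(i,j):0\le i,j<n,\ |i-j|\le\min(h,(n-1)/2)\}.
\]
In the second case $Q_{n_*}$ is a ball of radius $R$, which we may take to be $V$. In the first case we continue the sequence until it reaches $\Lambda$, letting $Q_{L+d}$ be the union of $Q_L$ and the lines $i-j\equiv e$ with $|e|\le d$.

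Every line meets $Q_n$ in an arc, possibly empty or complete. Each nonempty $Q_n$ is connected. If $Q_n\ne\Lambda$, its complement contains a whole diagonal line, and is therefore connected as well. Among the $Q_n$ choose sets $\emptyset=V_0\subset V_1\subset\dots\subset V_M=V$, with $M$ bounded, so that $V_1=Q_w$, the set $Q_{n_*}$ is included, and consecutive indices $n$ differ by at most $w$. Each $V_{k+1}\setminus V_k$ is covered by $4w$ lines. Our schedule equilibrates these layers in order.

Put
\[
I_k=F(V_{k+1})-\min_{V_k\subset W\subset V_{k+1}}F(W).
\]
Both terms are $O(G)$. If the configuration equals $V_k$ before the layer $V_{k+1}\setminus V_k$ is equilibrated, then it equals $V_{k+1}$ afterwards with probability at least
\[
\frac{(1-e^{-\beta})e^{-\beta H(V_{k+1})}}{\sum_{V_k\subset X\subset V_{k+1}}e^{-\beta H(X)}}\ge\exp\{-I_k-\delta|V_{k+1}\setminus V_k|-o(G)\}.
\]
Here we used (\ref{euler}) and Lemma \ref{stat}(b) with $\alpha$ arbitrarily small. By Lemma \ref{stat}(a), $\pi_V(X=V)\le e^{-\delta|V|+o(G)}$. So it remains to show that $\sum I_k\le G+o(G)$.

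Say that $W$ cuts a line if the line meets both $W$ and its complement. The number of lines cut by $W$ is at most $|\partial W|/2$, with equality for $W=Q_n$.

Suppose that $V_k\supset Q_{n_*}$. Every line cut by $V_{k+1}$ meets $Q_{n_*}$, so it is cut by every $W$ between $V_k$ and $V_{k+1}$. Hence $|\partial W|\ge|\partial V_{k+1}|$ and $I_k=0$.

Now consider $n<n_*$. The lines which meet $Q_{n+1}$ but not $Q_n$ are $i=n$, $j=n$ and, if $n$ is even and $n\le2h$, the lines $i-j=\pm n/2$. They cover $Q_{n+1}\setminus Q_n$. Assign each new site to a new line through it. Such a line $l$ receives $m_l=\min(n/2,h)+O(1)$ sites. Let $V_k\subset W\subset V_{k+1}\subset Q_{n_*}$. The set $W$ cuts every line which it meets, except possibly $i=j$. If $W$ misses a line $l$ which meets $V_{k+1}$, then it misses the $m_l$ sites assigned to $l$. By (\ref{F}),
\[
I_k\le\delta r+\delta\sum_l(r-m_l)_+,
\]
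where the sum is over the lines which meet $V_{k+1}$ but not $V_k$. There are six new lines for every two values of $n\le2h$, and two for every later value. Since $n_*=O(r)$ and $\delta r=O(\beta)$,
\[
\sum_kI_k\le\delta\Big[6\int_0^h(r-x)_+\,dx+2(n_*-2h)(r-h)_+\Big]+O(\beta).
\]
If $L\le2r$, then $h=(L-r)_++O(1)$ and $h\le r$, and the bracket equals $2r(L+h)-2Lh+h^2=g_r(L)+O(r)$. If $L>2r$, then $h\ge r-O(1)$ and the bracket equals $3r^2+O(r)$. In both cases $\sum I_k\le G+O(\beta)=G+o(G)$. \eop

\begin{prop}\label{grow}
Let $L>100r$. There is $q=1-o(1)$ such that $\ball(y,R)\Rightarrow_q\ball(y,2R)$ and $\ball(y,R)\Rightarrow_q\ball(y,3R)$ for every $y$.
\end{prop}

\pf We increase the radius in a bounded number of steps. In one step, let $V=\ball(y,n)$, $U=\ball(y,n-w)$ and $V'=\ball(y,n')$, where $R\le n<n'\le\min(n+w,3R)$. Start from $\pi_V$ and equilibrate $V'\setminus U$, which is covered by $12w$ lines. The resulting law $\nu'$ satisfies
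\[
\frac{\nu'(X=V')}{\pi_{V'}(X=V')}\ge(1-e^{-\beta})\frac{\pi_V(U\subset X)}{\pi_{V'}(U\subset X)}\ge1-o(1)
\]
by Lemma \ref{screen}. Hence $\nu'\ge(1-o(1))\pi_{V'}$. Composing the steps proves the proposition. \eop

\pfof{the second statement of Theorem \ref{main}} Let $u(V,t)$ be the probability that the origin plays $A$ at time $t$ when the initial law is $\pi_V$. Thus $u(t)=u(\emptyset,t)$. This function is nondecreasing in $V$ and, by censoring, in $t$.

Suppose that $V\Rightarrow_qV'$, and let $S$ be empty or at distance at least two from $V'$. Then $\pi_{S\cup V}$ is the product of $\pi_S$ and $\pi_V$, and the schedule does not touch $S$. It produces a law which dominates $q\pi_{S\cup V'}+(1-q)\pi_S$. By censoring and monotonicity,
\begin{equation}\label{step}
u(S\cup V,t+s)\ge q\,u(S\cup V',t)+(1-q)\,u(S,t).
\end{equation}

Let $L\le100r$. Proposition \ref{nucl} and (\ref{step}) give $u(t+s)\ge q\mu(0\in X)+(1-q)u(t)$, with $q=e^{-(1+o(1))G}$. Iterating $\lceil e^{(1+\epsilon)G}\rceil$ times and using (\ref{eq}), we get $u(e^{(1+3\epsilon)G})\to1$. In this range $\Theta=(1+o(1))G$, and $\epsilon$ is arbitrary.

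Let now $L>100r$, so that $G=\Gamma$. Put $d=\min(L/4,e^{\Gamma/3})$. All sets below lie in $\ball(0,d+3R)$, where the torus coincides with the plane. Let $\mathcal Y$ be the set of $y\in4R\,\mathbb Z^2$ with $\|y\|\le d$. It has at least $(d/4R)^2$ elements. We claim that
\begin{equation}\label{travel}
\min_{y\in\mathcal Y}u\big(\ball(y,R),3\lceil d\rceil s\big)\to1 .
\end{equation}
Take a shortest path $y=y_0,y_1,\dots,y_{4Rm}=0$, and put
\[
S_k=\bigcup_{0\le j<k}\ball(y_{4Rj},R),\qquad0\le k\le m+1 .
\]
We try to duplicate the last ball of $S_k$ while keeping the others frozen. For $1\le k\le m$ write $z_i=y_{4R(k-1)+iR}$. Proposition \ref{grow} gives
\begin{align*}
\ball(z_0,R)&\Rightarrow_q\ball(z_0,2R)\supset\ball(z_1,R),\\
\ball(z_1,R)&\Rightarrow_q\ball(z_1,2R)\supset\ball(z_2,R),\\
\ball(z_2,R)&\Rightarrow_q\ball(z_2,3R)\supset\ball(z_0,R)\cup\ball(z_4,R).
\end{align*}
All these balls are at distance at least $R$ from $S_{k-1}$. Three applications of (\ref{step}) with $S=S_{k-1}$ give, with $p=q^3\to1$,
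\[
u(S_k,t+3s)\ge p\,u(S_{k+1},t)+(1-p)\,u(S_{k-1},t).
\]
Let $\xi_n$ be the random walk which starts at $1$, steps up with probability $p$ and down otherwise, and is stopped at $0$ and at $m+1$. By induction, $u(S_1,3ns)\ge\mathbb E\,u(S_{\xi_n},0)$. Take $n=\lceil d\rceil\ge2m$. The unstopped walk ever hits $0$ with probability $(1-p)/p$. It makes more than $n/4$ downward steps among the first $n$ with probability at most $4(1-p)$. Hence $\mathbb P(\xi_n=m+1)\to1$ uniformly in $y$. Since $S_{m+1}\supset\ball(0,R)$, the claim (\ref{travel}) follows from (\ref{center}).

Finally, run the schedules of Proposition \ref{nucl} simultaneously in all the balls $\ball(y,R)$, $y\in\mathcal Y$. They evolve independently. With $q=e^{-(1+o(1))\Gamma}$ and $\bar q=(1-q)^{|\mathcal Y|}$, we obtain as in (\ref{step})
\[
u(t+s)\ge(1-\bar q)\min_{y\in\mathcal Y}u(\ball(y,R),t)+\bar q\,u(t).
\]
Iterate this $\lceil e^{(1+\epsilon)\Gamma}/|\mathcal Y|\rceil$ times, starting from $t=3\lceil d\rceil s$. By (\ref{travel}), $u$ then reaches $1-o(1)$. Since $d\le e^\Theta$ and $e^\Gamma/d^2\le16e^\Theta$, the total time is at most
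\[
s\big(3\lceil d\rceil+1+16R^2e^{(1+\epsilon)\Gamma}/d^2\big)\le e^{\Theta+3\epsilon\Gamma}\le e^{(1+9\epsilon)\Theta}
\]
for large $\beta$. As $\epsilon$ is arbitrary and $u$ is nondecreasing, the theorem follows. \eop

\section{Summary}

Ensemble stability separates equilibria of equal potential by the frequency of isolated mistakes. This advantage is exponentially small, so an exponentially large group of players has to change strategy before it pays off. In the supermodular games (\ref{game}), we showed that selection therefore takes at least a doubly exponential time for any number of players. For all tori with $L^2e^{-6a\beta}\to\infty$ we found the asymptotics of the logarithm of this time, which is largest for populations of intermediate size.

For the remaining games (\ref{game}), and for all rigid potential games in large populations, we proved doubly exponential lower bounds starting from a perturbed equilibrium. We have not proved matching upper bounds for them. In particular, we leave open whether Theorem \ref{main} holds for $c>2a$.

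\end{document}
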